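\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[vlined,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bL}{\bm{\Lambda}}

\begin{document}

\title{The Optimal Tradeoff Between Learning and Adaptation over Multi-Task Networks: A Seniority Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent of a multi-task network must track its own state of nature without knowing which other agents share it. This paper determines how fast the agent can adapt when its steady-state error rate must stay below $\epsilon$, whatever happens to the others. The answer depends on the \emph{seniority} of each other agent, which is the time since that agent last changed state without the first. A group of seniority $m$ can contribute about $\log m$ nats of evidence and no more, however large it is. This yields an explicit lower bound on the adaptation time of every decentralized rule on every graph. One algorithm, which knows neither clusters nor seniorities, attains the bound at all $S$ agents within an additive term of order $\log\log(1/\epsilon)+\log S$. In particular, it matches a system that is told the clusters. This holds for fixed clusters, however the other clusters behave, and also for clusters that are redrawn at every change, if states last at least $1/\epsilon$ instants. In contrast, on a fixed graph with unknown clusters, rules whose memory span is polynomial in $\log(1/\epsilon)$ gain nothing from cooperation to first order.
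\end{abstract}

\begin{IEEEkeywords}
Learning and adaptation, multi-task networks, distributed detection, fundamental limits, negative transfer.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{ooperation} lets an agent react sooner to a change without making more errors between changes. An isolated agent with steady-state error rate $\epsilon$ needs about $\log(1/\epsilon)/D$ observations to react, where $D$ is the divergence between the new and the old distribution. Agents that share a state of nature can divide this time by their number. In a multi-task network, however, an agent does not know who shares its state. News of a change elsewhere may or may not concern it.

Marano and Sayed~\cite{MS} formulated decision problems over such networks and designed diffusion algorithms that estimate the clusters online. Their analysis assumes error-free clustering. They report that its predictions can fail on cluster borders, where an agent may do worse than in isolation. This leaves a basic question open: how much of the cooperation gain can \emph{any} algorithm secure when the clusters are unknown?

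This paper answers the question. Suppose that the agents of a set $\cC$ change state together with agent~$1$. Agent $k\in\cC$ has divergence $D_k$, and its data reach agent~$1$ with delay $\delta_k$. It last changed state without agent~$1$ at least $m_k$ instants ago, and $m_1=\infty$. To first order, the optimal adaptation time is the smallest $t$ such that
\begin{equation}
\log m+\sum_{k\in\cC:\;m_k>m}D_k\,(t-\delta_k)_+\;\ge\;\log\frac1\epsilon\qquad\text{for every }m\ge1.
\label{eq:law}
\end{equation}
The condition for $m=1$ is the one faced by a network with known clusters. The remaining conditions are the price of not knowing them.

\subsection{Related Work}

For single-task networks, the error exponents and adaptation times of diffusion strategies are studied in~\cite{Matta,ASL}. A single-agent recursion with a better tradeoff than least-mean-square adaptation is given in~\cite{BLLR}. The best decentralized error probability for one static hypothesis is found in~\cite{Carpentiero}, and we use the same model of communication delays. Online clustering was developed for estimation in~\cite{Zhao} and for decision in~\cite{MS}. Limits on adapting to unknown task relations in batch learning appear in~\cite{HK,HX}.

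In quickest detection, an unknown subset of affected streams costs little when the goal is one global alarm~\cite{Mei,FS,Zou}. If the alarm must also be attributed correctly with the same confidence, the delay is governed by the least divergence between alternatives~\cite{Nikiforov}, which here is that of a single agent. The law~(\ref{eq:law}) interpolates between these two rates. Changes in individual streams have also been studied under a known probabilistic model~\cite{Amini} and under multiple-testing criteria~\cite{DR}. We know of no earlier result that ties the value of other agents' data to the age of their association with the deciding agent.

Several of our tools are borrowed. Budgets that are earned and spent over time come from the leaky bucket~\cite{Turner} and from alpha-investing~\cite{FosterStine}. Multiplying independent statistics of mean at most one, and using them to weight a significance level, are standard operations on e-values~\cite{VW,IWR}. The local two-sample statistic is Gutman's~\cite{Gutman}, and the change of measure in the lower bound follows~\cite{Lai}. Keeping the local statistics separate from the cooperative ones is an idea of~\cite{Zhao,MS}.

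\subsection{Contribution and Organization}

The contribution is the law~(\ref{eq:law}), with a lower bound for all rules and one algorithm that attains it for all sets $\cC$ and all seniorities at once. The algorithm keeps a separate error budget for each agent and visits the agents in increasing order of budget. Section~\ref{sec:single} introduces the single-agent statistics. Section~\ref{sec:multi} formulates the network problem and designs the algorithm. The optimal tradeoff is characterized in Sec.~\ref{sec:char} and illustrated in Sec.~\ref{sec:ex}. Section~\ref{sec:concl} concludes, and the appendices contain the longer proofs.

\subsection{Notation}

Random quantities are in boldface. Agent labels are subscripts and time indices are in parentheses. Logarithms are natural, $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence, and $(z)_+=\max\{z,0\}$. The \emph{type} of a block of observations is its empirical probability mass function (PMF). The symbols $c,c_1,c_2,\epsilon_0$ denote positive constants that depend only on the parameters $M,\alpha,p_{\min}$ defined below. The value of $c$ may change from line to line.

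\section{Single Agent: Local Decisions and Evidence of Change}
\label{sec:single}

\subsection{Observation Model}

Observations take values in an alphabet of size $M$. Hypothesis $h\in\{1,\dots,H\}$ is a known set $\cP_h$ of PMFs. All entries of these PMFs are at least $p_{\min}>0$, and PMFs from different sets differ by at least $\alpha>0$ in some entry. Singleton sets give the informed agents of~\cite{MS}. A known normal PMF and a set of possible deviations give its partially informed agents, with a separation $\alpha$ added.

The \emph{state} of agent $k$ at time $i\ge1$ is a PMF $\theta_k(i)\in\bigcup_h\cP_h$. The agent \emph{changes} at time $\nu$ if $\theta_k(\nu)\ne\theta_k(\nu-1)$, and we assume that its hypothesis then changes too. A \emph{scenario} is any deterministic array of states of this kind. The observations $\bm x_k(i)\sim\theta_k(i)$ are independent. A decision at time $i$ is an error if it does not name the agent's current hypothesis.

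Fix a target error rate $\epsilon\le\epsilon_0$, with $\epsilon_0$ sufficiently small, and set
\begin{equation}
L=\log\frac1\epsilon,\quad \kappa=\frac{\alpha^2}{2},\quad n=\Big\lceil\frac{3L}{\kappa}\Big\rceil,\quad n_0=\Big\lceil\frac{2\log n}{\kappa}\Big\rceil\le n,\quad N=n^2+3n.
\end{equation}
If $p$ and $q$ belong to different hypotheses, then $\sum_x\sqrt{p(x)q(x)}\le\sqrt{1-\alpha^2}\le e^{-\kappa}$, and hence $D(q\|p)\ge2\kappa$. Let $\bL$ be a sum of at least $j$ independent terms $\log[q(\bm x)/p(\bm x)]$ with $\bm x\sim q$, where the pair $(p,q)$ may vary from term to term. Markov's inequality applied to $e^{-\bL/2}$ gives
\begin{equation}
\P\{\bL\le z\}\le e^{z/2-\kappa j}.
\label{eq:chernoff}
\end{equation}

\subsection{Slow and Fast Decisions}

An agent classifies a block of its own observations by choosing the set $\cP_h$ nearest to their type in the maximum norm. For $j$ observations from one state, Hoeffding's inequality~\cite{Hoeffding} bounds the error probability by $2Me^{-\kappa j}$. The \emph{slow} decision uses the last $n$ observations and the \emph{fast} decision uses the last $n_0$. When the state is constant on the block used,
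\begin{equation}
\P\{\text{slow decision errs}\}\le2M\epsilon^3,\qquad \P\{\text{fast decision errs}\}\le 2M/n^2.
\label{eq:slowfast}
\end{equation}
The network will serve only to tell the agent which of the two to use.

\subsection{Evidence of Change}

Fix agent $k$ and time $i$. Let $\bm f_s$ be the type of its last $s$ observations. Let $\bm f_{\rm ref}$ be the type of the \emph{reference block}, which consists of the $n^2$ observations at times in $(i-n-n^2,\,i-n]$. With the pooled type $\bar{\bm f}_s=(s\bm f_s+n^2\bm f_{\rm ref})/(s+n^2)$, define
\begin{equation}
\bm g_k(i)=\max_{1\le s\le n}\Big[s\,D(\bm f_s\|\bar{\bm f}_s)+n^2D(\bm f_{\rm ref}\|\bar{\bm f}_s)\Big].
\label{eq:g}
\end{equation}

\begin{lemma}\label{lem:g}
(i) If the state is constant on $(i-n-n^2,i]$, then $\E\, e^{\bm g_k(i)}\le(n+1)^{3M+1}$.

(ii) Suppose that the reference block is drawn from $p$ and the last $s\le n$ observations from $q$. For any $u>0$, with probability at least $1-Me^{-2u^2}$,
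\[
\bm g_k(i)\ge\sum_{j=i-s+1}^{i}\log\frac{q(\bm x_k(j))}{p(\bm x_k(j))}-\frac{u+1}{p_{\min}}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lemma}.
\end{IEEEproof}

\section{Decisions over Multi-Task Networks}
\label{sec:multi}

\subsection{Problem Formulation}

Consider $S$ agents on a connected graph. Fix any agent, call it agent~$1$, and number the others in order of nondecreasing distance from it. Neighbors exchange messages once per instant, after observing. Let $\delta_1=0$, and for $k\ne1$ let $\delta_k$ be the number of hops from $k$ to $1$, minus one. A \emph{rule} decides at time $i$ by a possibly randomized function of $\{\bm x_k(j):j\le i-\delta_k,\ 1\le k\le S\}$. Every decentralized algorithm defines such a rule.

\subsubsection{Learning}
An instant $i>N$ is \emph{steady} if agent~$1$ does not change in $[i-N,i+N]$. The other agents may be changing. A rule is \emph{reliable} if, for every scenario and every horizon $T$,
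\begin{equation}
\E\,[\text{number of errors at steady instants } i\le T]\le\epsilon T+1.
\label{eq:reliable}
\end{equation}

\subsubsection{Adaptation}
A change of agent~$1$ at time $\nu>2N$ is \emph{regular} if it is the only change of agent~$1$ in $[\nu-2N,\nu+2N]$. Agent $k$ is a \emph{companion} in this change if it changes at $\nu$ and at no other time in $[\nu-N,\nu+N]$. For $k\ne1$, let $\nu_k<\nu$ be the last time at which $k$ changed and agent~$1$ did not have a regular change. The \emph{seniority} of $k$ is $\nu-\nu_k$. It is infinite if there is no such time, and it is infinite for agent~$1$ by convention.

A \emph{profile} $\Pi$ consists of a set $\cC\ni1$ and a triple $(p_k,q_k,m_k)$ for each $k\in\cC$. Here $p_k$ and $q_k$ belong to different hypotheses, $m_k\in\{2,3,\dots\}\cup\{\infty\}$, and $m_1=\infty$. A regular change \emph{conforms} to $\Pi$ if each $k\in\cC$ is a companion that moves from $p_k$ to $q_k$ and has seniority at least $m_k$. Nothing is required of the agents outside $\cC$. The \emph{adaptation time} of a rule is
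\begin{equation}
\sT(\Pi)=\sup\ \E\,[\text{number of errors in }[\nu-N,\nu+N]],
\label{eq:adapt}
\end{equation}
where the supremum is over all scenarios and all changes $\nu$ that conform to $\Pi$. When all changes of agent~$1$ are regular, (\ref{eq:reliable}) and~(\ref{eq:adapt}) together account for every error after time $N$.

Clusters do not appear in these definitions. The fixed clusters of~\cite{MS} are the special case in which the agents are partitioned into groups that share their state at all times.

\subsection{Challenges of the Multi-Task Scenario}

Suppose that a group of agents changes state once every $m$ instants while agent~$1$ does not. By~(\ref{eq:reliable}), agent~$1$ can afford about $\epsilon m$ errors per episode. Now let agent~$1$ take part in one such change. The data of the group look as they always did, so the other agents must supply $\log[1/(\epsilon m)]$ nats of evidence. This is the source of the conditions in~(\ref{eq:law}).

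Meeting all these conditions with one algorithm raises two difficulties. First, seniorities cannot be read from the data, because short excursions of other agents may go undetected. Second, the error budget must be divided among the groups that could report a change. There are exponentially many groups, and a budget common to all of them could be exhausted by one erratic agent.

\subsection{Algorithm Design}

Each agent broadcasts the scalar $\bm g_k(i)$, which is relayed for at most $n$ hops. Agent~$1$ ignores agents with $\delta_k\ge n$. For the others, and for $i>N$, it forms
\begin{equation}
\bm e_k(i)=\frac{\pi_k^2\,e^{\bm g_k(i-\delta_k)}}{(n+1)^{3M+3}},\qquad \pi_k=\frac1{2k^2}.
\label{eq:e}
\end{equation}
This depends only on the observations of agent $k$ in the window $\cW(i)=(i-N+n,\,i]$. Call agent $k$ \emph{quiet} at $i$ if its state is constant on $\cW(i)$. By Lemma~\ref{lem:g},
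\begin{equation}
\E\,\bm e_k(i)\le\pi_k^2/n^2\qquad\text{if $k$ is quiet at $i$}.
\label{eq:mean}
\end{equation}

Agent~$1$ tests its own data for a change at a significance level $\bphi(i)$. At each instant the level starts at $\epsilon$, and the other agents raise it in turn according to their evidence. Agent $k$ pays for its increase from a \emph{balance} $\bm b_k(i)$ kept by agent~$1$, and it earns a fraction $\pi_k$ of the level handed to it. A quiet agent therefore earns more than it spends on average, whatever the preceding agents have done. Small balances are visited first, because they can multiply the level only while it is still small.

Payments made during a change of agent~$1$ are cancelled in hindsight. Instant $i$ is \emph{flagged} if the slow decisions of agent~$1$ at times $i-N+n,\dots,i+n$ are not all equal. This is known at time $i+n$. The balances used at time $i$ are next used at time $i+2N$, so $2N$ sets of balances are kept in rotation.

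\begin{algorithm}[h]
\small
\NoCaptionOfAlgo
\DontPrintSemicolon
\KwIn{$\bm e_k(i)$ for $\delta_k<n$ and $i>N$, see~(\ref{eq:e})}
\KwOut{decisions of agent~$1$ at times $i>N$}
\textbf{Initialize:} $\bm b_k(i)=\pi_k$ for $k\ne1$ and $N<i\le3N$\;
\For{$i=N+1,N+2,\dots$}{
$\bphi\leftarrow\epsilon$\;
\For{\textnormal{$k\ne1$ in order of nondecreasing $\bm b_k(i)$, ties broken by label}}{
$\bm y_k(i)\leftarrow\bphi$; \quad $\bm w_k(i)\leftarrow\min\{\bphi\,\bm e_k(i),\ \bm b_k(i),\ 1-\bphi\}$; \quad $\bphi\leftarrow\bphi+\bm w_k(i)$\;
}
$\bphi(i)\leftarrow\bphi$\;
output the fast decision if $\bphi(i)\,\bm e_1(i)\ge1$ (an \emph{alarm}), and the slow decision otherwise\;
at time $i+n$, set for all $k\ne1$:
$\bm b_k(i+2N)=\bm b_k(i)+\begin{cases}\pi_k\,\epsilon,& i\text{ flagged},\\ \pi_k\,\bm y_k(i)-\bm w_k(i),&\text{otherwise}\end{cases}$\;
}
\caption{\textbf{Algorithm CB: Decisions by a Chain of Budgets}}
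\end{algorithm}

Every agent runs Algorithm~CB with its own numbering, using the same broadcasts. The chain takes $O(S\log S)$ operations per instant. For $k\ne1$, values $\bm e_k(i)<1$ may be replaced by zero, since the proofs need only~(\ref{eq:mean}) and the value of $\max\{1,\bm e_k(i)\}$. An agent then broadcasts only when $e^{\bm g_k(i)}\ge(n+1)^{3M+3}$, which has probability at most $1/n^2$ when it is quiet.

\section{Characterization of the Optimal Tradeoff}
\label{sec:char}

Fix a profile $\Pi$. Let $R\le S$ be the largest label in $\cC$, let $D_k=D(q_k\|p_k)$, and define
\[
\cM=\{1\}\cup\{m_k:k\in\cC,\ m_k<\infty\},\qquad \cC_m=\{k\in\cC:m_k>m\}.
\]
Then $|\cM|\le|\cC|\le R$, and agent~$1$ belongs to every $\cC_m$. For each $k\in\cC$ take an independent sequence of independent draws from $q_k$. Let $\bL_k(s)$ be the sum of $\log(q_k/p_k)$ over its first $(s-\delta_k)_+$ terms. This is the log-likelihood ratio of agent $k$ that is available to agent~$1$ at time $\nu+s-1$. Define
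\begin{equation}
\bm z(s)=\min_{m\in\cM}\Big[\log m+\sum_{k\in\cC_m}\bL_k(s)\Big],\qquad
\tau^\star(\Pi)=\sum_{s=1}^\infty\P\{\bm z(s)<L\}.
\label{eq:taustar}
\end{equation}

\begin{theorem}[Lower bound]\label{th:lower}
On every graph and for every profile $\Pi$, every reliable rule satisfies
\begin{equation}
\sT(\Pi)\ge\tau^\star(\Pi)-c\log(L|\cC|).
\end{equation}
The rule may be designed with knowledge of $\Pi$. Condition~(\ref{eq:reliable}) is needed only for scenarios in which agent~$1$ never changes. If all $m_k$ are infinite, it is needed only for scenarios in which no agent changes.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{theorem}[Achievability]\label{th:upper}
On every graph, Algorithm~CB is reliable, and its error probability is at most $\epsilon$ at every instant $i>N$ at which all agents are quiet. For all profiles $\Pi$ simultaneously,
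\begin{equation}
\sT(\Pi)\le\tau^\star(\Pi)+c\log(LR).
\label{eq:upper}
\end{equation}
The bound remains valid if the minimum in~(\ref{eq:taustar}) is restricted to $m<1/\epsilon$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

Thus $\tau^\star(\Pi)$ is the optimal adaptation time within an additive logarithmic term. Let $\tau(\Pi)$ be the smallest $t$ that satisfies~(\ref{eq:law}), where it suffices to check $m\in\cM$. The next result shows that $\tau^\star$ and $\tau$ agree to first order.

\begin{proposition}\label{prop:law}
With $\gamma=1+\log|\cM|$, we have $|\tau^\star(\Pi)-\tau(\Pi)|\le c\big(\sqrt{\gamma\,\tau(\Pi)}+\gamma\big)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:props}.
\end{IEEEproof}

Consequently, the optimal adaptation time is $(1+o(1))\tau(\Pi)$ whenever $\tau(\Pi)/\log(LR)\to\infty$.

\begin{corollary}[The clusters need not be known]\label{cor:oracle}
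Suppose that one of the following holds.
\begin{itemize}
\item[(a)] Agent~$1$ belongs to a fixed cluster $\cC$, and all its changes are regular. The other agents are arbitrary.
\item[(b)] Every agent keeps each of its states for at least $1/\epsilon$ instants. The set $\cC$ of agents that change with agent~$1$ is arbitrary and may be different at every change.
\end{itemize}
For a change of agent~$1$ at $\nu$, let $\Pi_\infty$ be the profile formed by $\cC$, its old and new PMFs, and infinite seniorities. Algorithm~CB makes on average at most $\tau^\star(\Pi_\infty)+c\log(LR)$ errors in $[\nu-N,\nu+N]$. A rule that is told $\cC$ and these PMFs, and satisfies~(\ref{eq:reliable}) when no agent changes, has $\sT(\Pi_\infty)\ge\tau^\star(\Pi_\infty)-c\log(L|\cC|)$.
\end{corollary}
\begin{IEEEproof}
In both cases all members of $\cC$ are companions of seniority at least $1/\epsilon$. The last statement of Theorem~\ref{th:upper} then leaves only the term $m=1$. The lower bound is the last statement of Theorem~\ref{th:lower}.
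\end{IEEEproof}

\begin{corollary}[No negative transfer]\label{cor:safe}
For every profile, the adaptation time of Algorithm~CB exceeds that of any reliable isolated rule by at most $c\log L$. The constant does not depend on the size of the network.
\end{corollary}
\begin{IEEEproof}
A change that conforms to $\Pi$ also conforms to the restriction of $\Pi$ to $\{1\}$, for which $R=1$. An isolated rule has the same adaptation time for both profiles. Apply both theorems to the restriction.
\end{IEEEproof}

\begin{corollary}[Cooperation requires long memory]\label{cor:memory}
Fix the graph and $\cC$. Let all members move from $p$ to $q$, put $D=D(q\|p)$, and let $m_k=m<\infty$ for $k\ne1$. If $\epsilon\to0$ and $(\log m)/L\to\sigma\in[0,1]$, the optimal adaptation time is
\begin{equation}
(1+o(1))\,\frac LD\,\max\Big\{\frac1{|\cC|},\ 1-\sigma\Big\}.
\label{eq:gain}
\end{equation}
Suppose instead that the clusters are fixed but unknown. Consider a rule that uses only the observations of the last $m$ instants and satisfies~(\ref{eq:reliable}) for all scenarios with fixed clusters. When the cluster of agent~$1$ is $\cC$, its adaptation time is at least~(\ref{eq:gain}).
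\end{corollary}
\begin{IEEEproof}
For large $t$, the conditions in~(\ref{eq:law}) read $D(|\cC|t-\sum_{k\in\cC}\delta_k)\ge L$ and $Dt\ge L-\log m$. This gives~(\ref{eq:gain}).

For the second claim, Appendix~\ref{app:lower} uses~(\ref{eq:reliable}) only in scenarios with the fixed clusters $\{1\}$, $\cC\setminus\{1\}$, and the remaining agents. It produces a scenario with no change in $(\nu-m,\nu)$, and counts only errors from time $\nu$ on. Deleting all changes before $\nu$ does not affect the distribution of these decisions, and it makes $\cC$ a fixed cluster.
\end{IEEEproof}

Hence a speedup by a factor $G\le|\cC|$ requires a memory span of $\epsilon^{-(1-1/G)+o(1)}$ instants. A span polynomial in $L$ gives $\sigma=0$ and no first-order speedup.

Finally, a term of order $\log R$ in~(\ref{eq:upper}) is unavoidable for a rule that must serve all profiles.

\begin{proposition}\label{prop:star}
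Let agent~$1$ be adjacent to all agents. Let $\Pi_k$ be the profile in which $\cC=\{1,k\}$ moves from $p$ to $q$ with infinite seniorities, so that $\tau(\Pi_k)=L/(2D)$. If $\epsilon\to0$ and $(\log S)/L\to\sigma\in(0,1]$, every reliable rule satisfies
\[
\max_{k\ne1}\sT(\Pi_k)\ge(1-o(1))\frac{L+\log S}{2D}.
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:props}.
\end{IEEEproof}

\section{Examples}
\label{sec:ex}

The following examples evaluate~(\ref{eq:law}) to first order as $\epsilon\to0$.

\subsection{Informed Agents}

Let ten agents with common divergence $D$ change together. Besides agent~$1$, one has infinite seniority and eight have seniority $\epsilon^{-1/2}$. The conditions are $10Dt\ge L$ and $L/2+2Dt\ge L$. The optimal speedup over isolation is therefore $4$. It would be $2$ without the eight recent companions, and $10$ if they had seniority $1/\epsilon$.

Next, consider a fixed cluster on a large $d$-dimensional grid. Let $\cC$ consist of its members within $n$ hops, so that $\log R=O(\log L)$. If $(v+o(1))t^d$ members lie within distance $t$, then
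\[
\tau=(1+o(1))\Big[\frac{(d+1)L}{vD}\Big]^{1/(d+1)}.
\]
On a flat border of the cluster, $v$ is half its value in the interior. A border agent is thus slower by the factor $2^{1/(d+1)}$, about $1.26$ in the plane. Algorithm~CB attains this time whatever happens across the border.

\subsection{Partially Informed Agents}

In the event detection problem of~\cite{MS}, all agents leave the normal PMF $p_0$ together and return to it together. Their alternative PMFs $q_k$ are unknown and differ across clusters. If these changes are regular, every agent has infinite seniority. On a fixed graph, the optimal time to react to an event is then $L/\sum_{k=1}^S D(q_k\|p_0)$, and Algorithm~CB attains it without knowing the $q_k$. The balancing effect noted in~\cite{MS}, where different alternatives average to $p_0$, cannot occur because distributions are never averaged across agents.

\section{Conclusion}
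\label{sec:concl}

The tradeoff between learning and adaptation over multi-task networks is governed by divergences, graph distances, and seniorities, through the law~(\ref{eq:law}). A chain of error budgets attains it at every agent without estimating the clusters.

The results have limits. Optimality refers to the worst scenario that conforms to a profile. The changes of the deciding agent must be at least of order $L^2$ instants apart, and observations must be independent. The algorithm relays individual reports, so a link may carry many of them after a change. The constants were chosen for short proofs and would need tuning in practice. It remains open whether the term $\log L$ in~(\ref{eq:upper}) can be removed, and whether the law can be attained on large graphs with a bounded number of messages per link.

\appendices

\section{Proof of Lemma~\ref{lem:g}}
\label{app:lemma}

(i) The pooled type minimizes $sD(\bm f_s\|\cdot)+n^2D(\bm f_{\rm ref}\|\cdot)$, so replacing it by the true PMF $p$ can only increase~(\ref{eq:g}). There are at most $(j+1)^M$ types $f$ of length $j$, and each has probability at most $e^{-jD(f\|p)}$~\cite[Sec.~11.1]{CT}. Hence $\E\,e^{jD(\bm f\|p)}\le(j+1)^M$. The two blocks are disjoint. Bounding the maximum over $s$ by a sum gives
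\[
\E\, e^{\bm g_k(i)}\le n(n+1)^M(n^2+1)^M\le(n+1)^{3M+1}.
\]

(ii) Since $D(\bm f_s\|q)\ge0$, we have
\[
\bm g_k(i)\ge sD(\bm f_s\|\bar{\bm f}_s)\ge\sum_{j=i-s+1}^i\log\frac{q(\bm x_k(j))}{\bar{\bm f}_s(\bm x_k(j))}.
\]
By Hoeffding's inequality, with probability at least $1-Me^{-2u^2}$ we have $\bm f_{\rm ref}(x)\le p(x)+u/n$ for all $x$. Also $\bar{\bm f}_s(x)\le\bm f_{\rm ref}(x)+1/n$. Then $\log[\bar{\bm f}_s(x)/p(x)]\le(u+1)/(np_{\min})$ for all $x$, and the sum has at most $n$ terms.

\section{Proof of Theorem~\ref{th:lower}}
\label{app:lower}

\emph{A random scenario.} Let $\lambda=1/(2n|\cC|)$. Draw independent marks $\bm\mu(1),\bm\mu(2),\dots$ from $\cM$. Each $m\ne1$ has probability $\lambda/m$, and $m=1$ has the remaining probability, which is at least $1/2$. Thus every $m\in\cM$ has probability at least $\lambda/m$.

The agents outside $\cC$ keep one common state. Each $k\in\cC$ is in state $p_k$, except for the following excursions. During the $n$ instants that start at time $4Nj$, called episode $j$, each agent with $m_k\le\bm\mu(j)$ is in state $q_k$. Agent~$1$ never changes, so all episodes consist of steady instants.

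Average~(\ref{eq:reliable}) over the marks. The first $J$ episodes contain on average at most $4N(J+1)\epsilon+1$ errors. Taking $J$ large, we find an episode $j$ with at most $8N\epsilon$ expected errors. Put $\nu=4Nj$, and let $\Q_m$ be the joint law of the earlier marks, the observations and the decisions, given $\bm\mu(j)=m$. Let $F_s$ be the event that the decision at time $\nu+s-1$ names the hypothesis of $q_1$. This is an error under every $\Q_m$, so
\begin{equation}
\sum_{s=1}^n\sum_{m\in\cM}\frac{\Q_m(F_s)}{m}\le\frac{8N\epsilon}{\lambda}=\epsilon\,e^{a},\qquad a=\log(16nN|\cC|).
\label{eq:budget}
\end{equation}

\emph{Change of measure.} Let $\Q$ be the law with the same random past before $\nu$, under which every $k\in\cC$ moves to $q_k$ at $\nu$ and stays there. For $s\le n$, consider the earlier marks and the information available to the rule at time $\nu+s-1$. On these, the likelihood ratio of $\Q$ to $\Q_m$ is $\exp\sum_{k\in\cC_m}\bL_k(s)$. If $\bm z(s)<L-a$, this ratio is below $e^{L-a}/m$ for some $m\in\cM$. By~(\ref{eq:budget}),
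\[
\sum_{s=1}^n\Q\big(F_s\cap\{\bm z(s)<L-a\}\big)\le e^{L-a}\sum_{s=1}^n\sum_{m\in\cM}\frac{\Q_m(F_s)}m\le1.
\]
Under $\Q$ the complement of $F_s$ is an error. The expected number of errors in $[\nu,\nu+n-1]$ is therefore at least $\sum_{s\le n}\P\{\bm z(s)<L-a\}-1$.

\emph{Seniorities.} Under $\Q$ the change at $\nu$ is regular and all members of $\cC$ are companions. If some agent $k$ has seniority below $m_k$, then an episode $j'<j$ has a mark $m\ge m_k\geq 2$ with $4N(j-j')-n<m$. This implies $j-j'<m$. The probability that such an episode exists is at most $\sum_{m\ne1}m(\lambda/m)\le1/(2n)$. Discarding these pasts removes at most $1/2$ from the expected number of errors. Every remaining past defines a scenario whose change at $\nu$ conforms to $\Pi$. Hence
\begin{equation}
\sT(\Pi)\ge\sum_{s=1}^n\P\{\bm z(s)<L-a\}-2.
\label{eq:lowmid}
\end{equation}

\emph{Restoring the threshold.} Let $r=\lceil2a/\kappa\rceil$. Between $s$ and $s+r$, each sum in~(\ref{eq:taustar}) gains at least $r$ terms, because $1\in\cC_m$. By~(\ref{eq:chernoff}),
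\[
\P\{\bm z(s+r)<L\}\le\P\{\bm z(s)<L-a\}+|\cC|e^{a/2-\kappa r},\qquad \P\{\bm z(s)<L\}\le|\cC|e^{L/2-\kappa s}.
\]
Split the series for $\tau^\star$ at $r$ and at $n+r$. Using $\kappa n\ge3L$, we obtain
\[
\tau^\star(\Pi)\le r+\sum_{s=1}^n\P\{\bm z(s)<L-a\}+n|\cC|e^{a/2-\kappa r}+\frac{|\cC|e^{-\kappa r}}{\kappa}.
\]
The last two terms are at most $c$, and $r\le c\log(L|\cC|)$. Together with~(\ref{eq:lowmid}), this proves the bound. If all $m_k$ are infinite, then $\cM=\{1\}$ and the random scenario has no changes at all.

\section{Proof of Theorem~\ref{th:upper}}
\label{app:upper}

The algorithm ensures that balances are nonnegative, that $\epsilon\le\bm y_k(i)\le\bphi(i)\le1$, and that $\sum_{k\ne1}\bm w_k(i)=\bphi(i)-\epsilon$. Also $\sum_{k\ne1}\pi_k\le1/2$. By induction, the balances at time $i$ depend only on observations up to time $i-2N+n\le i-N$. The same is then true of the visiting order. All these observations precede the window $\cW(i)$.

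\subsection{Reliability}

Let $T>N$. Add up all $2N$ sets of balances after the instants $i\le T$ have been settled. The initial total is at most $N$, so
\[
0\le N+\sum_{i\text{ flagged}}\frac\epsilon2+\sum_{i\text{ not flagged}}\Big[\frac{\bphi(i)}2-\bphi(i)+\epsilon\Big].
\]
Thus, on every sample path, the sum of $\bphi(i)$ over the instants $i\le T$ that are not flagged is at most $2N+2\epsilon T$. By~(\ref{eq:slowfast}), a steady instant is flagged with probability at most $2M(N+1)\epsilon^3\le\epsilon$. Therefore
\begin{equation}
\sum_{i\le T,\ i\text{ steady}}\E\,\bphi(i)\le2N+3\epsilon T.
\label{eq:sumphi}
\end{equation}

The level $\bphi(i)$ is a function of the balances and of the evidence of the other agents, so it is independent of $\bm e_1(i)$. If agent~$1$ is quiet at $i$, then Markov's inequality, (\ref{eq:slowfast}) and~(\ref{eq:mean}) give
\begin{equation}
\P\{\text{error at }i\}\le2M\epsilon^3+\frac{\E\,\bphi(i)}{4n^2}.
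\label{eq:point}
\end{equation}
Summing over steady instants and using~(\ref{eq:sumphi}) and $2N\le4n^2$ proves~(\ref{eq:reliable}). If all agents are quiet at $i$, then $\bphi(i)\le\epsilon\prod_{k\ne1}(1+\bm e_k(i))$ has mean at most $2\epsilon$, and~(\ref{eq:point}) is at most $\epsilon$.

\subsection{Balances of Senior Agents}

Fix a scenario and a change at $\nu$ that conforms to $\Pi$. Let $\cK=\{k\in\cC:k\ne1,\ \delta_k<n\}$ and $a=\log(8N/\pi_R)$.

\begin{lemma}\label{lem:balance}
For each $i\in[\nu,\nu+n-1]$, with probability at least $1-3/n$,
\begin{equation}
\epsilon+\bm b_k(i)\ge e^{-a}\min\{\epsilon m_k,1\}\qquad\text{for all }k\in\cK.
\label{eq:balance}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $A$ be the event that the slow decisions at $\nu'-1$ and $\nu'+n-1$ are correct for every regular change $\nu'\in(\nu-1/\epsilon,\nu)$. By~(\ref{eq:slowfast}), $A$ fails with probability at most $4M\epsilon^2\le1/n$.

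Fix $k\in\cK$ and put $\bar m=\min\{m_k,1/\epsilon\}$. It suffices to show that $\epsilon+\bm b_k(i)\ge\pi_k\epsilon\bar m/(8N)$. This is immediate if $\bar m<8N$, so assume $\bar m\ge8N$. Define
\[
U=\Big\lfloor\frac{\bar m}{2N}\Big\rfloor-1\ge\frac{\bar m}{4N},\qquad
\cJ=\{i-2Nu:1\le u\le U\}\cap(N,\infty),\qquad y_0=\frac{\epsilon\bar m}{4N}\in[2\epsilon,1].
\]
For $j\in\cJ$ we have $\cW(j)\subset(\nu-\bar m,\nu)$. Every change of $k$ in that interval coincides with a regular change of agent~$1$. On $A$, therefore, every $j\in\cJ$ at which $k$ is not quiet is flagged.

Let $\bm v(j)=\bm y_k(j)$ if $j$ is not flagged and $k$ is quiet at $j$, and let $\bm v(j)=0$ otherwise. Put
\[
\bm V=\sum_{j\in\cJ}\bm v(j),\qquad\bm X=\sum_{j\in\cJ}\bm v(j)\,\bm e_k(j).
\]
Let $\beta=1$ if $|\cJ|<U$, and $\beta=0$ otherwise. If $\beta=1$, the earliest instant of $\cJ\cup\{i\}$ uses the initial balance $\pi_k$. Since $\bm w_k(j)\le\bm y_k(j)\bm e_k(j)$, on $A$ we have
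\begin{equation}
\bm b_k(i)\ge\pi_k\big[\beta+\epsilon\,|\{j\in\cJ\text{ flagged}\}|+\bm V\big]-\bm X\ge\pi_k\max\{\bm V,y_0\}-\bm X.
\label{eq:ledger}
\end{equation}
The last step holds because each $j\in\cJ$ contributes at least $\epsilon$ to the bracket, and $\beta+\epsilon|\cJ|\ge y_0$.

The weights $\bm v(j)$ may depend on earlier values of $\bm e_k$, so we truncate them. For $t>0$ let
\[
\bm v_t(j)=\bm v(j)\,\mathbb I\Big\{\sum_{j'\in\cJ,\,j'\le j}\bm v(j')\le2t\Big\},\qquad \bm X_t=\sum_{j\in\cJ}\bm v_t(j)\,\bm e_k(j).
\]
The level $\bm y_k(j)$ is computed before $\bm e_k(j)$ is used, and flags depend only on agent~$1$. Hence $\bm v_t(j)$ is a function of the observations of the other agents and of those of agent $k$ up to time $j-N$. It is thus independent of $\bm e_k(j)$. It vanishes unless $k$ is quiet at $j$, and $\sum_j\bm v_t(j)\le2t$. By~(\ref{eq:mean}), $\E\bm X_t\le2t\pi_k^2/n^2$, so
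\[
\P\{\bm X_t>\pi_kt/2\}\le4\pi_k/n^2.
\]

Apply this to $t=y_0,2y_0,4y_0,\dots$ with $t\le1/\epsilon$. There are at most $\log_2\epsilon^{-2}\le n$ such values. Since $\bm V\le U\le1/\epsilon$, one of them satisfies $t\le\max\{\bm V,y_0\}<2t$, and for it $\bm X=\bm X_t$. With probability at least $1-4\pi_k/n$ we therefore have $\bm X\le\frac12\pi_k\max\{\bm V,y_0\}$. On $A$, (\ref{eq:ledger}) then gives $\bm b_k(i)\ge\pi_ky_0/2=\pi_k\epsilon\bar m/(8N)$. A union bound over $k$ adds at most $2/n$ to the probability that $A$ fails.
\end{IEEEproof}

\subsection{Output of the Chain}

Fix $i$ such that~(\ref{eq:balance}) holds, omit the time index, and write $\bar{\bm e}_k=\max\{1,\bm e_k\}$. We claim that
\begin{equation}
\bphi\ge e^{-a},\quad\text{or}\quad
\bphi\ge e^{-a}\,\epsilon m\prod_{k\in\cK,\ m_k>m}\bar{\bm e}_k\ \text{ for some }m\in\cM,\ m<1/\epsilon.
\label{eq:chain}
\end{equation}
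We may assume $\bphi<1$. Then each agent either multiplies the running level by $1+\bm e_k\ge\bar{\bm e}_k$ or spends its whole balance. No agent lowers the level. If no member of $\cK$ spends its whole balance, (\ref{eq:chain}) holds with $m=1$.

Otherwise, let $\ell$ be the last member of $\cK$ to do so. After its visit the level is at least $\epsilon+\bm b_\ell$. Agents with larger balances come later, so
\[
\bphi\ge(\epsilon+\bm b_\ell)\prod_{k\in\cK,\ \bm b_k>\bm b_\ell}\bar{\bm e}_k.
\]
Let $m=\max\{m_k:k\in\cK,\ \bm b_k\le\bm b_\ell\}$. By~(\ref{eq:balance}), $\epsilon+\bm b_\ell\ge e^{-a}\min\{\epsilon m,1\}$. Every $k\in\cK$ with $m_k>m$ has $\bm b_k>\bm b_\ell$ and so appears in the product. This gives the first alternative in~(\ref{eq:chain}) if $m\ge1/\epsilon$, and the second otherwise.

\subsection{Adaptation Time}

For $s\le n$, we may take $\bL_k(s)$ to be formed from the actual observations from time $\nu$ on. Let $u=\log(nR)\ge1$. For each $s\le n$, Lemma~\ref{lem:g}(ii) and~(\ref{eq:e}) show that, with probability at least $1-M/n$,
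\begin{equation}
\log\bm e_k(\nu+s-1)\ge\bL_k(s)-c_1u\qquad\text{for all }k\in\cC\text{ with }\delta_k<s.
\label{eq:elow}
\end{equation}

Let $r$ be the smallest integer such that $r\ge n_0$ and $\kappa r\ge a+(c_1+2)u$. Then $r\le c\log(LR)$. Fix $s\ge1$ with $s+r\le n$, and put $i=\nu+s+r-1$. By~(\ref{eq:chernoff}), each of the inequalities
\[
\bL_1(s+r)\ge\kappa r,\qquad \bL_k(s+r)-\bL_k(s)\ge\kappa r\quad(k\in\cC,\ \delta_k<s)
\]
fails with probability at most $e^{-\kappa r/2}\le1/(nR)$. Combine them with~(\ref{eq:elow}) at $s+r$, and recall that $\bL_k(s)=0$ when $\delta_k\ge s$. With probability at least $1-c/n$, (\ref{eq:balance}) holds together with
\[
\log\bm e_1(i)\ge a+\max\{0,\bL_1(s)\},\qquad\log\bar{\bm e}_k(i)\ge\bL_k(s)\quad(k\in\cK).
\]
On this event, (\ref{eq:chain}) yields
\[
\log[\bphi(i)\,\bm e_1(i)]\ge\min\{0,\ \bm z(s)-L\},
\]
even when the minimum defining $\bm z(s)$ is restricted to $m<1/\epsilon$. Hence
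\begin{equation}
\P\{\text{no alarm at }\nu+s+r-1\}\le\P\{\bm z(s)<L\}+c/n.
\label{eq:noalarm}
\end{equation}

It remains to count the errors in $[\nu-N,\nu+N]$. At instants $i<\nu$ and $i\ge\nu+n$, both local decisions use data from the current state only. By~(\ref{eq:slowfast}), these instants contribute at most $c$. The instants $\nu\le i<\nu+r$ contribute at most $r$. At the instants $\nu+r\le i<\nu+n$, the fast decision uses post-change data only, and an error requires either that it be wrong or that there be no alarm. By~(\ref{eq:slowfast}) and~(\ref{eq:noalarm}), these instants contribute at most $\tau^\star(\Pi)+c$. This proves~(\ref{eq:upper}).

\section{Proofs of the Propositions}
\label{app:props}

\subsection{Proposition~\ref{prop:law}}

Write $\tau=\tau(\Pi)>0$, $\bL^{(m)}(s)=\sum_{k\in\cC_m}\bL_k(s)$, and $I_m(t)=\sum_{k\in\cC_m}D_k(t-\delta_k)_+$. The function $I_m$ is convex and vanishes at zero, so $I_m(t)/t$ is nondecreasing. The variable $\bL^{(m)}(s)$ has mean $I_m(s)$. It is a sum of at least $s$ independent terms, each of mean at least $2\kappa$ and of magnitude at most $\log(1/p_{\min})$. Hoeffding's inequality gives
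\begin{equation}
\P\Big\{|\bL^{(m)}(s)-I_m(s)|\ge\Big|1-\frac\tau s\Big|\,I_m(s)\Big\}\le2e^{-c_2(s-\tau)^2/s}.
\label{eq:dev}
\end{equation}

If $s>\tau$ and $\bm z(s)<L$, then some $m\in\cM$ satisfies $\bL^{(m)}(s)<L-\log m\le I_m(\tau)\le(\tau/s)I_m(s)$. If $s<\tau$ and $\bm z(s)\ge L$, choose $m\in\cM$ for which~(\ref{eq:law}) is an equality at $\tau$. Then $\bL^{(m)}(s)\ge I_m(\tau)\ge(\tau/s)I_m(s)$. In both cases an event of the form~(\ref{eq:dev}) occurs. Therefore
\[
|\tau^\star-\tau|\le2+\sum_{s\ge1}\min\big\{1,\ 2|\cM|e^{-c_2(s-\tau)^2/s}\big\}\le c(\sqrt{\gamma\tau}+\gamma),
\]
where the last step uses $(s-\tau)^2/s\ge\frac12\min\{(s-\tau)^2/\tau,\ |s-\tau|\}$.

\subsection{Proposition~\ref{prop:star}}

Let all agents remain in state $p$. As in Appendix~\ref{app:lower}, there is a time $\nu>2N$ such that $[\nu,\nu+n-1]$ contains at most $8N\epsilon$ expected errors. Compare this with the law under which agent~$1$ and one uniformly chosen agent $k\ne1$ move to $q$ at $\nu$. With $\bL_\ell(s)$ formed from the observations of agent $\ell$, the likelihood ratio at time $\nu+s-1$ is
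\[
e^{\bL_1(s)}\,\frac1{S-1}\sum_{\ell\ne1}e^{\bL_\ell(s)}.
\]
Given $k$, each term with $\ell\ne k$ has mean one. With probability at least $1-1/L$, the ratio is therefore at most $e^{\bL_1(s)}[e^{\bL_k(s)}/(S-1)+L]$.

Fix $\eta\in(0,1)$, and let $s\le(1-\eta)(1+\sigma)L/(2D)$, which is at most $n$. Then $Ds\le(1-\eta)L$ and $2Ds-\log(S-1)\le(1-\eta)L+o(L)$. By Chebyshev's inequality, the ratio is at most $e^{(1-\eta/2)L}$ with probability $1-o(1)$, uniformly in $s$. The decision at time $\nu+s-1$ is thus correct with probability at most $o(1)+8N\epsilon\,e^{(1-\eta/2)L}=o(1)$. Sum over $s$, bound the average over $k$ by the maximum, and let $\eta\to0$.

\begin{thebibliography}{99}

\bibitem{MS} S.~Marano and A.~H.~Sayed, ``Decision learning and adaptation over multi-task networks,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021; arXiv:1912.05967.

\bibitem{Matta} V.~Matta, P.~Braca, S.~Marano, and A.~H.~Sayed, ``Diffusion-based adaptive distributed detection: Steady-state performance in the slow adaptation regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

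\bibitem{ASL} V.~Bordignon, V.~Matta, and A.~H.~Sayed, ``Adaptive social learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{BLLR} S.~Marano and A.~H.~Sayed, ``Decision-making algorithms for learning and adaptation with application to COVID-19 data,'' arXiv:2012.07844, 2020.

\bibitem{Carpentiero} M.~Carpentiero, F.~Scala, V.~Matta, and A.~H.~Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.

\bibitem{Zhao} X.~Zhao and A.~H.~Sayed, ``Distributed clustering and learning over networks,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.

\bibitem{HK} S.~Hanneke and S.~Kpotufe, ``A no-free-lunch theorem for multitask learning,'' \emph{Ann. Statist.}, vol.~50, 2022.

\bibitem{HX} S.~Hanneke and M.~Xu, ``When more data doesn't help: Limits of adaptation in multitask learning,'' arXiv:2601.20774, 2026.

\bibitem{Mei} Y.~Mei, ``Efficient scalable schemes for monitoring a large number of data streams,'' \emph{Biometrika}, vol.~97, 2010.

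\bibitem{FS} G.~Fellouris and G.~Sokolov, ``Second-order asymptotic optimality in multisensor sequential change detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{Zou} S.~Zou, V.~V.~Veeravalli, J.~Li, and D.~Towsley, ``Quickest detection of dynamic events in networks,'' arXiv:1807.06143, 2018.

\bibitem{Nikiforov} I.~V.~Nikiforov, ``A generalized change detection problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, 1995.

\bibitem{Amini} A.~A.~Amini and X.~Nguyen, ``Sequential detection of multiple change points in networks: A graphical model approach,'' arXiv:1207.1687, 2012.

\bibitem{DR} S.~Dandapanthula and A.~Ramdas, ``Multiple testing in multi-stream sequential change detection,'' arXiv:2501.04130, 2025.

\bibitem{Turner} J.~S.~Turner, ``New directions in communications (or which way to the information age?),'' \emph{IEEE Commun. Mag.}, vol.~24, 1986.

\bibitem{FosterStine} D.~P.~Foster and R.~A.~Stine, ``$\alpha$-investing: A procedure for sequential control of expected false discoveries,'' \emph{J. Roy. Statist. Soc. B}, vol.~70, 2008.

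\bibitem{VW} V.~Vovk and R.~Wang, ``E-values: Calibration, combination and applications,'' \emph{Ann. Statist.}, vol.~49, 2021.

\bibitem{IWR} N.~Ignatiadis, R.~Wang, and A.~Ramdas, ``E-values as unnormalized weights in multiple testing,'' \emph{Biometrika}, vol.~111, 2024.

\bibitem{Gutman} M.~Gutman, ``Asymptotically optimal classification for multiple tests with empirically observed statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.

\bibitem{Lai} T.~L.~Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

\bibitem{CT} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\end{thebibliography}

\end{document}
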